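\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}

\title{The Heavy Ball Escapes Saddle Points That Trap Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On $\mathcal{C}^2$ functions, randomly initialized first-order algorithms avoid strict saddle points with or without momentum. We ask whether momentum can escape a strict saddle point that gradient descent cannot. It can, once the Hessian is not required to be continuous, and we find exactly when. Suppose that $f$ is locally Lipschitz and semi-algebraic, or definable, and that $\nabla f(x)=Ax+O(\|x\|^{1+\alpha})$ with $A$ invertible and indefinite. Let $\beta$ be the inertial parameter and $\rho$ the linear rate of heavy-ball gradient descent on the positive eigenspace of $A$. If $\rho^{1+\alpha}<\sqrt{\beta}$, the saddle point is avoided almost surely. Otherwise, for some such $f$, it attracts an open set. We construct one function that traps gradient descent and the heavy-ball proximal point algorithm for all the usual parameters, while heavy-ball gradient descent finds a local minimizer with probability one. The proof replaces the stable manifold theorem by a volume estimate for definable gradients. For $\mathcal{C}^1$ functions that are not definable, Gromov's non-squeezing theorem shows that the attracted set is meagre under the same condition, but its measure can be positive.
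\end{abstract}

\section{Introduction}
Our subject is the nonconvex problem
\begin{equation}
\textrm{minimize}_{x\in\R^N}\ f(x),
\end{equation}
where $f$ is locally Lipschitz. The function will have a Hessian at the saddle point under study, but it need not be $\mathcal{C}^2$ nearby. We want to know whether inertia changes \emph{which} strict saddle points a randomly initialized algorithm escapes.

\subsection{Heavy-ball Algorithms}
Heavy-Ball Gradient Descent (HBGD) \cite{polyak} starts from two points $x^0,x^1$ and iterates
\begin{equation}\label{hb}
x^{k+1}=x^k-\gamma\nabla f(x^k)+\beta(x^k-x^{k-1}),\qquad k\geq1.
\end{equation}
Its implicit counterpart is the Heavy-Ball Proximal Point Algorithm (HBPPA) \cite{alvarez},
\begin{equation}\label{ppa}
x^{k+1}=\textbf{Prox}_{\gamma f}\big(x^k+\beta(x^k-x^{k-1})\big).
\end{equation}
For $\beta=0$ these are gradient descent (GD) and the proximal point algorithm.

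Sun, Li, Quan, Jiang, Li and Dou \cite{sun} studied both schemes for $f\in\mathcal{C}^2$ with $L$-Lipschitz gradient. They showed that almost no pair $(x^0,x^1)$ leads to a strict saddle point, if $\gamma<2(1-\beta)/L$ for HBGD, and if $\gamma<1/L$ and $\beta<1/2$ for HBPPA. An earlier result for HBGD is in \cite{oneill}. Global Lipschitz continuity was removed in \cite{josz}, and large stepsizes were treated in \cite{bolte}. In \cite{sun}, the wider stepsize range of HBGD is read as an advantage over GD. On $\mathcal{C}^2$ functions this advantage is limited. GD can be trapped at particular stepsizes \cite{schaeffer}, but with any $\gamma<1/L$ it escapes every strict saddle point \cite{lee}.

\subsection{Escaping Saddle Points with Less Smoothness}
The closest work on weaker regularity is by Cheridito, Jentzen and Rossmannek \cite{cjr}. They require the iteration map to differ from its linearization by a map whose Lipschitz constant is arbitrarily small near the saddle point; see \cite{musat} for a non-autonomous theorem of this type. Davis and Drusvyatskiy \cite{davis} treat nonsmooth functions with an active manifold, which makes the proximal map smooth near the saddle point. Results for subgradient methods, such as \cite{bianchi}, use an active manifold together with noise. In the deterministic works, the attracted points near the saddle lie on a Lipschitz graph of lower dimension.

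Such a graph can fail to exist in very simple cases. Consider
\begin{equation}\label{toy}
f(x_1,x_2)=\tfrac12(x_1^2-x_2^2)+x_1^2|x_2|.
\end{equation}
Let $\gamma\le0.1$, $0<x_1\le1$ and $|x_2|\le\frac32\gamma x_1^2$. One (sub)gradient step gives $0.87x_1\le x_1^+\le(1-\gamma)x_1$ and $|x_2^+|\le\gamma x_1^2\le\frac32\gamma(x_1^+)^2$. So GD converges to the saddle point from this whole region. We will see that HBGD with $\beta=0.9$ and $0.002\le\gamma\le0.1$ almost surely does not.

\subsection{Difficulty in Working without a Stable Manifold}
As in \cite{sun,oneill}, we view HBGD as a mapping of $\R^{2N}$. Those papers need its Jacobian determinant to be nonzero. We use that it equals $\beta^N$, whatever $f$ is. A set of positive measure therefore cannot be fitted into regions whose volume shrinks faster than $\beta^{Nk}$.

A direct volume count does not give the right threshold. Take $N=2$ and $\sigma=\rho^{1+\alpha}$ slightly below $\sqrt\beta$. At step $k$, the converging trajectories lie in a box with sides of order $\rho^k,\sigma^k,\sigma^k,\sigma^k$. This excludes a trap only if $\rho\sigma^3<\beta^2$, whereas we want $\sigma^2<\beta$. The loss is real: Theorem \ref{wild} shows that a function can move volume from the unstable coordinates into the stable ones. Our main task is to show that a definable function cannot do this, with a bound independent of the number of steps.

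\subsection{Contribution}
We prove that HBGD escapes the nondegenerate saddle points of definable functions when $\rho^{1+\alpha}<\sqrt\beta$ (Theorem \ref{main}), and that this condition is necessary (Theorem \ref{sharp}). Unlike the results above, Theorem \ref{main} needs no Lipschitz bound on the remainder of the gradient, no active manifold and no noise. GD and HBPPA have no comparable guarantee for semi-algebraic functions (Theorem \ref{others}), so the two algorithms of \cite{sun} behave differently. Theorem \ref{wild} describes what remains without definability.

\section{Preliminaries}
We write $\mu$ for Lebesgue measure and $C$ for constants that may change from line to line but do not depend on iteration counters. Where $f$ is not differentiable, $\nabla f$ denotes an arbitrary Borel extension of the gradient. With $w^k:=(x^{k+1},x^k)$, HBGD reads $w^k=F^k(w^0)$, where
$$F(y,z):=\big((1+\beta)y-\gamma\nabla f(y)-\beta z,\ y\big).$$
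For $\beta>0$, $F$ is a Borel bijection with Borel inverse. It is affine in $z$, so Fubini's theorem gives
\begin{equation}\label{volume}
\mu(F(S))=\beta^N\mu(S)\quad\text{for every Borel set }S.
\end{equation}
The \emph{stable set} of a point is $W(x^*):=\{w^0:\lim_kx^k=x^*\}$.

\begin{definition}
Let $\alpha>0$, and let $A$ be symmetric and invertible with $\lambda_{\min}(A)<0$. A point $x^*$ is an \emph{$(A,\alpha)$-saddle} of $f$ if
$$\|\nabla f(x)-A(x-x^*)\|\le C\|x-x^*\|^{1+\alpha}$$
at all points $x$ near $x^*$ where $f$ is differentiable.
\end{definition}

For example, take a $\mathcal{C}^3$ function with a nondegenerate saddle point at $0$, and add finitely many locally Lipschitz terms that are positively homogeneous of degree at least three, such as $x_1x_2\max\{x_3,0\}$. The origin is then an $(A,1)$-saddle.

Also, every nondegenerate saddle point of a twice-differentiable semi-algebraic function is an $(A,\alpha)$-saddle for some $\alpha$. Indeed, the supremum of $\|\nabla f(x)-A(x-x^*)\|/\|x-x^*\|$ over $0<\|x-x^*\|\le t$ is semi-algebraic in $t$ and tends to $0$, so it is $O(t^\alpha)$ for some $\alpha>0$.

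When HBGD is studied at an $(A,\alpha)$-saddle, we always assume
\begin{equation}\label{standing}
0<\beta<1,\qquad\gamma>0,\qquad\gamma\lambda_{\max}(A)<2(1+\beta).
\end{equation}
This contains the range of \cite{sun}. Each eigenvalue $\lambda_i$ of $A$ gives a block
$$M_i:=\begin{pmatrix}1+\beta-\gamma\lambda_i&-\beta\\1&0\end{pmatrix}$$
with eigenvalues $a_i,b_i$, where $|a_i|\ge|b_i|$ and $a_ib_i=\beta$. The indices fall into three sets:
\begin{itemize}
\item $I_-$, where $\lambda_i<0$. Here $a_i>1$.
\item $I_u$, where $(1-\sqrt\beta)^2\le\gamma\lambda_i\le(1+\sqrt\beta)^2$. Here $|a_i|=|b_i|=\sqrt\beta$, and we call $\lambda_i$ \emph{underdamped}.
\item $I_o$, for the other positive eigenvalues. Here $a_i$ is real and $\sqrt\beta<|a_i|<1$.
\end{itemize}

\begin{definition}
The \emph{stable rate} is $\rho:=\max\big(\{\sqrt\beta\}\cup\{|a_i|:i\in I_o\}\big)$.
\end{definition}

``Definable'' refers to an o-minimal expansion of the real field. Semi-algebraic sets form one such structure, and a larger one contains the exponential function. A \emph{definable family} is the collection of fibres of one definable set or map over finitely many real parameters. We use three known results.

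\begin{lemma}[\cite{dries,miller}]\label{tame}
(a) One can choose a point from each nonempty member of a definable family of sets, definably in the parameters. (b) A definable map on an open set is $\mathcal{C}^1$ on a definable open subset of full measure. (c) The number of connected components is bounded over the members of a definable family of sets.
\end{lemma}

\begin{lemma}[\cite{gromov}]\label{gromov}
Equip $\R^{2N}$ with the form $\omega=\sum_idy_i\wedge dz_i$. If an open ball of radius $r$ has a smooth symplectic embedding into $\{y_i^2+z_i^2<s^2\}$, where $s>0$, then $r\le s$.
\end{lemma}

\begin{lemma}[\cite{ochs}, in the form used in \cite{sun}]\label{converge}
If $f$ is semi-algebraic and coercive, $\nabla f$ is $L$-Lipschitz, $0\le\beta<1$ and $0<\gamma<2(1-\beta)/L$, then every HBGD sequence converges to a critical point.
\end{lemma}

\section{Main Results}
Most of our examples satisfy the following condition.

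\begin{assumption}\label{ass}
$f$ is coercive, $\nabla f$ is differentiable everywhere, and $\|\nabla^2f(x)\|_2\le L$ for all $x$.
\end{assumption}

This implies Assumption 1 of \cite{sun}. The only hypothesis of that paper which it omits is the continuity of the Hessian, imposed there in the introduction. The escape theorem itself does not need Assumption \ref{ass}.

The next lemma takes the place of the stable manifold theorem. It bounds the volume swept out by a sum of gradients in $c$, although no bound on these gradients is assumed.

\begin{lemma}\label{key}
Let $n\ge1$ and let $\mathcal F$ be a definable family of $\mathcal{C}^1$ functions $\Psi(c,u)$, each defined on an open subset of $\R^n\times(-1,1)^N$. There is a constant $C_{\mathcal F}$ with the following property. If $k\geq0$ and $\Psi_0,\dots,\Psi_k\in\mathcal F$ satisfy $|\Psi_j|\le\epsilon_j$ and $\|\nabla_u\Psi_j\|\le\epsilon_j$ with $\epsilon_j>0$, then
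$$\mu\Big\{\Big(c,\sum_{j=0}^k\nabla_c\Psi_j(c,u^j)\Big):(c,u^j)\in\mathrm{dom}\,\Psi_j\text{ for all }j\Big\}\le C_{\mathcal F}\Big(\sum_{j=0}^k\epsilon_j\Big)^n.$$
\end{lemma}

\begin{theorem}\label{main}
Let $f$ be locally Lipschitz and definable, and let $x^*$ be an $(A,\alpha)$-saddle. If
\begin{equation}\label{star}
\rho^{1+\alpha}<\sqrt\beta,
\end{equation}
then $\mu(W(x^*))=0$. If all positive eigenvalues of $A$ are underdamped, then \eqref{star} holds for every $\alpha>0$, and definability is not needed.
\end{theorem}

Condition \eqref{star} is an explicit stepsize rule. With $\theta:=\beta^{1/(2+2\alpha)}$, it says that each positive eigenvalue $\lambda$ of $A$ satisfies
\begin{equation}\label{window}
(1-\theta)(1-\beta/\theta)<\gamma\lambda<(1+\theta)(1+\beta/\theta).
\end{equation}
Neither the dimension nor the negative eigenvalues enter. The stepsize is bounded from \emph{below}, by a quantity of order $(1-\beta)^2$ as $\beta\to1$. For $\alpha=1$ and $\beta=0.9$, the left side is less than $0.026\cdot0.076<0.002$. This proves our claim about \eqref{toy}.

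\begin{corollary}\label{cor}
Let $f$ be semi-algebraic and satisfy Assumption \ref{ass}, with invertible Hessian at each critical point. Let $\lambda_+>0$ be a lower bound for the positive Hessian eigenvalues at its strict saddle points. If
$$\frac19\le\beta<1\qquad\text{and}\qquad\frac{(1-\sqrt\beta)^2}{\lambda_+}\le\gamma<\frac{2(1-\beta)}L,$$
then HBGD converges to a local minimizer for almost every $(x^0,x^1)$.
\end{corollary}

This stepsize interval is nonempty for all $\beta$ close enough to $1$.

For the converse, we hide a thin convex valley inside a saddle. For diagonal $A$ and $\Lambda>0$, let $A_\Lambda$ be $A$ with each negative entry replaced by $\Lambda$.

\begin{lemma}\label{cusp}
Let $A$ be diagonal and invertible with $I_-\ne\emptyset$. Let $\alpha,\Lambda>0$ and $L>\max\{\|A\|_2,\Lambda\}$. There are $\varepsilon>0$ and a definable $f$ satisfying Assumption \ref{ass}, with an $(A,\alpha)$-saddle at $0$, such that $\nabla f(x)=A_\Lambda x$ on
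$$\mathcal V:=\big\{x:\|x\|\le1,\ |x_i|\le\tfrac\varepsilon2\|x\|^{1+\alpha}\text{ for all }i\in I_-\big\}.$$
If $\alpha$ is rational, $f$ is semi-algebraic. If $|I_-|=1$, the Hessian is positive definite at every other critical point.
\end{lemma}

\begin{theorem}\label{sharp}
Let $A,\alpha,\gamma,\beta$ satisfy \eqref{standing} but not \eqref{star}, and let $L>\max\{\|A\|_2,(1-\sqrt\beta)^2/\gamma\}$. There is a definable $f$ satisfying Assumption \ref{ass} that has an $(A,\alpha)$-saddle whose stable set has nonempty interior. It is semi-algebraic if $\alpha$ is rational.
\end{theorem}

If $\gamma\|A\|_2<2(1-\beta)$, we may take $L<2(1-\beta)/\gamma$, so the trap occurs within the stepsize range of \cite{sun}. Taking $\alpha$ small, we also obtain a criterion that does not mention $\alpha$: \emph{HBGD escapes all saddle points with Hessian $A$ of all twice-differentiable semi-algebraic functions if and only if the positive eigenvalues of $A$ are underdamped.} For HBPPA, no choice of parameters with $\gamma\|A\|_2<1$ achieves this when $A$ is indefinite.

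\begin{theorem}\label{others}
\begin{enumerate}
\item Let $A$ be symmetric, invertible and indefinite, $L>\|A\|_2$, $0<\gamma<1/L$ and $0\le\beta<1$. There is a semi-algebraic $f$ satisfying Assumption \ref{ass}, with $\nabla f(0)=0$ and $\nabla^2f(0)=A$, on which GD and HBPPA converge to $0$ from sets of positive measure.
\item There is one semi-algebraic $f$ on $\R^2$, satisfying Assumption \ref{ass} with $L=15$ and having a nondegenerate saddle point at $0$, such that:
\begin{itemize}
\item GD converges to $0$ from a set of positive measure, for every $0<\gamma<2/L$;
\item so does HBPPA, for every $0<\gamma<1/L$ and $0\le\beta\le1/2$;
\item HBGD with $\beta=0.9$ converges to a local minimizer from almost every pair, for every $0.002\le\gamma<2(1-\beta)/L$.
\end{itemize}
\end{enumerate}
\end{theorem}

The reason for the difference is that a steeper valley always makes HBPPA contract faster, while no curvature makes HBGD contract faster than $\sqrt\beta$.

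Finally we drop definability. Recall that a set is meagre if it is a countable union of nowhere dense sets. A meagre subset of $\R^{2N}$ has empty interior.

\begin{theorem}\label{wild}
\begin{enumerate}
\item If $f\in\mathcal{C}^1$ has an $(A,\alpha)$-saddle $x^*$ and \eqref{star} holds, then $W(x^*)$ is meagre.
\item There are $\gamma,\beta$ and a function $f\in\mathcal{C}^1(\R^2)$, smooth away from $0$, with an $(A,\alpha)$-saddle at $0$ such that \eqref{star} holds and $\mu(W(0))>0$.
\end{enumerate}
\end{theorem}

\section{Proofs}
Orthogonal changes of variables and translations preserve the algorithms. We therefore take $x^*=0$ and $A=\mathrm{diag}(\lambda_1,\dots,\lambda_N)$ throughout.

\subsection{Proof of Lemma \ref{key}}
Part 1 reduces the problem to $n$ summands at a time. Part 2 combines the area formula with a uniform bound on fibres, a standard device in tame geometry \cite{yomdin}.

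\textbf{Part 1.} For a nonempty measurable $V\subset\R^n$, put
$$d(V):=\sup\{|\det(v_1,\dots,v_n)|:v_1,\dots,v_n\in V\}.$$
We claim that $\mu(V)\le4^nd(V)$. If $d(V)=0$, then $V$ lies in a hyperplane. If $0<d(V)<\infty$, choose $v_1,\dots,v_n\in V$ with determinant at least $d(V)/2$ in absolute value. By Cramer's rule, each point of $V$ has coordinates in $[-2,2]$ in this basis. The claim follows.

For $J=(j_1,\dots,j_n)\in\{0,\dots,k\}^n$, define
$$\Delta_J(c):=\sup_{u^1,\dots,u^n}\big|\det\big(\nabla_c\Psi_{j_1}(c,u^1),\dots,\nabla_c\Psi_{j_n}(c,u^n)\big)\big|\in[0,\infty].$$
Its domain is the open set $E_J$ of those $c$ for which admissible $u^1,\dots,u^n$ exist. Let $V(c)$ be the fibre over $c$ of the set in the lemma. When it is nonempty, multilinearity gives $d(V(c))\le\sum_J\Delta_J(c)$. It therefore suffices to prove
\begin{equation}\label{mixed}
\int_{E_J}\Delta_J(c)\,dc\le C\epsilon_{j_1}\cdots\epsilon_{j_n},
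\end{equation}
with $C$ depending only on $\mathcal F$.

\textbf{Part 2.} Fix $T>0$. By Lemma \ref{tame}(a), choose $u^1(c),\dots,u^n(c)$ at which the absolute determinant is at least $\frac12\min\{\Delta_J(c),T\}$. We make this choice once, as a definable function of $c$, of $T$ and of the parameters of $n$ members of $\mathcal F$. With the parameters fixed, it is $\mathcal{C}^1$ in $c$ on an open set $E\subset E_J$ of full measure. Put
$$g_{i0}(c):=\Psi_{j_i}(c,u^i(c))/\epsilon_{j_i},\qquad g_{il}(c):=u^i_l(c)\quad(1\le l\le N).$$
All these functions take values in $[-1,1]$. On $E$, the chain rule gives
$$\nabla_c\Psi_{j_i}(c,u^i(c))=\epsilon_{j_i}\nabla g_{i0}(c)-\sum_{l=1}^N\partial_{u_l}\Psi_{j_i}(c,u^i(c))\,\nabla g_{il}(c).$$
Each coefficient on the right is at most $\epsilon_{j_i}$ in absolute value. Expanding the determinant, we get
\begin{equation}\label{expand}
\tfrac12\min\{\Delta_J,T\}\le\epsilon_{j_1}\cdots\epsilon_{j_n}\sum_{l_1,\dots,l_n=0}^N|\det(\nabla g_{1l_1},\dots,\nabla g_{nl_n})|.
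\end{equation}

Consider one of the maps $g=(g_{1l_1},\dots,g_{nl_n}):E_J\to[-1,1]^n$. Its fibres belong to a definable family that depends only on $\mathcal F$, with $T$ and the $\epsilon_{j_i}$ among the parameters. By Lemma \ref{tame}(c), each fibre has at most $m=m(\mathcal F)$ components. A point of $E$ where $\det Dg\ne0$ is isolated in its fibre. Hence the area formula yields
$$\int_E|\det Dg|\,dc=\int_{[-1,1]^n}\#\{c\in E:g(c)=y,\ \det Dg(c)\ne0\}\,dy\le2^nm.$$
Integrating \eqref{expand} and letting $T\to\infty$ proves \eqref{mixed}.

\subsection{Proof of Theorem \ref{main}}\label{proofmain}
If $f$ is definable, let $\mathcal U$ be the open set of points near which $f$ is $\mathcal{C}^1$. Otherwise, let $\mathcal U$ be the set of points where $f$ is differentiable. In both cases $\mathcal U$ has full measure. By \eqref{volume}, the set $Z$ of initial pairs with some iterate outside $\mathcal U$ is null; compare \cite{le}.

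Put $R(x):=\gamma(\frac12x^\top Ax-f(x))$. Since $R$ is locally Lipschitz, on every bounded subset of $\mathcal U$ we have
\begin{equation}\label{rem}
\|\nabla R(x)\|\le C\|x\|^{1+\alpha}.
\end{equation}
With $w_i^k:=(x_i^{k+1},x_i^k)$ and $e^k:=\nabla R(x^k)$, trajectories starting outside $Z$ satisfy
\begin{equation}\label{forced}
w_i^k=M_iw_i^{k-1}+(e_i^k,0),\qquad k\ge1.
\end{equation}
By \eqref{star}, $\rho<\theta$. Choose $\tau\in(\rho,\theta)$ so close to $\theta$ that $\sigma:=\tau^{1+\alpha}$ satisfies
\begin{equation}\label{order}
|b_i|<\sigma<\sqrt\beta<|a_i|\qquad(i\in I_-\cup I_o).
\end{equation}
Define the Borel set
$$K:=\{w^0\notin Z:\|x^k\|\le\tau^k\text{ for all }k\ge0\}.$$
Definability is used only in Part 3 below.

\textbf{Part 1: reduction to $K$.} We show that
\begin{equation}\label{cover}
W(0)\subset Z\cup\bigcup_{m\ge0}F^{-m}(K),
\end{equation}
by the classical cone argument going back to Perron \cite[Chapter X]{hartman}. Each eigenvalue of $\bigoplus_iM_i$ has modulus at most $\rho$ or greater than $1$. Let $w^0\in W(0)\setminus Z$, and let $s_k$ and $t_k$ be the sizes of the stable and unstable parts of $w^k$ in adapted norms. There are $\rho'<\tau$ and $\kappa>1$ such that, for each $\delta>0$ and all large $k$,
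$$s_{k+1}\le\rho's_k+\delta(s_k+t_k),\qquad t_{k+1}\ge\kappa t_k-\delta(s_k+t_k).$$
Take $\delta$ with $\rho'+2\delta<\tau$ and $\kappa-2\delta>1$. If $t_k>s_k$ for some large $k$, then $t_{k+1}>t_k>s_{k+1}$. By induction $t_k$ would keep increasing, which contradicts $w^k\to0$. So eventually $t_k\le s_k$ and $s_{k+1}\le\tau s_k$. Thus $\|x^k\|=O(\tau^k)$, and $F^m(w^0)\in K$ for large $m$.

By \eqref{volume} and \eqref{cover}, it remains to prove $\mu(K)=0$.

\textbf{Part 2: recovering the past from $w^k$.} All bounds below are uniform over $w^0\in K$. Fix $k\ge1$. Define a linear map $T_k:w^k\mapsto(\xi,\eta,c,v)$ by
\begin{align*}
\xi_i&:=w_i^k&&(i\in I_-),\\
\eta_i&:=M_i^{-k}w_i^k&&(i\in I_u),\\
c_i&:=a_i^{-k}x_i^k,\quad v_i:=b_i^{-k}(x_i^{k+1}-a_ix_i^k)&&(i\in I_o).
\end{align*}
Superscripts on $a_i,b_i,M_i$ are powers. With $p:=|I_-|\ge1$ we have $|\det T_k|=\beta^{-k(N-p)}$, so
\begin{equation}\label{exact}
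\mu(T_kF^k(K))=\beta^{kp}\mu(K).
\end{equation}

By \eqref{rem}, $\|e^l\|\le C\sigma^l$. For $i\in I_-\cup I_o$, set $q_i^l:=x_i^{l+1}-a_ix_i^l$. Then \eqref{forced} gives
\begin{equation}\label{q}
q_i^l=b_iq_i^{l-1}+e_i^l,
\end{equation}
and hence $|q_i^l|\le C\sigma^l$ by \eqref{order}. For $0\le j\le m$, telescoping gives
$$|a_i^{j-m}x_i^m-x_i^j|=\Big|\sum_{l=j}^{m-1}a_i^{j-l-1}q_i^l\Big|\le C\sigma^j.$$
For $i\in I_-$, we let $m\to\infty$ and obtain $|x_i^j|\le C\sigma^j$ for all $j$. For $i\in I_o$, we take $m=k$ and obtain $|a_i^jc_i-x_i^j|\le C\sigma^j$ for $j\le k$. For $i\in I_u$, we have $\|M_i^m\|\le C(1+|m|)\beta^{m/2}$ for every integer $m$. Since $\sigma<\sqrt\beta$, for $j\le k$ this gives
$$\|M_i^j\eta_i-w_i^j\|=\Big\|\sum_{l=j+1}^kM_i^{j-l}(e_i^l,0)\Big\|\le C\sigma^j.$$

Let $X_j(\eta,c)\in\R^N$ have $i$th entry $0$ for $i\in I_-$, the second entry of $M_i^j\eta_i$ for $i\in I_u$, and $a_i^jc_i$ for $i\in I_o$. The estimates above, including the case $j=0$, give a constant $C_0$ independent of $k$ such that
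\begin{equation}\label{boxes}
\begin{gathered}
\|\xi\|_\infty<C_0\sigma^k,\qquad\|\eta\|_\infty,\ \|c\|_\infty,\ \|q^0\|_\infty<C_0,\\
\|x^j-X_j(\eta,c)\|_\infty<C_0\sigma^j\qquad(0\le j\le k).
\end{gathered}
\end{equation}
Only $v$ may be large. From \eqref{q} and $a_ib_i=\beta$,
\begin{equation}\label{v}
v_i=q_i^0+\sum_{j=1}^k\beta^{-j}a_i^j\,\partial_iR(x^j)\qquad(i\in I_o).
\end{equation}

\textbf{Part 3: the pairs $(c,v)$ fill a bounded volume.} Suppose $n:=|I_o|\ge1$, and fix $\eta$ with $\|\eta\|_\infty<C_0$. For $\|c\|_\infty<C_0$, $u\in(-1,1)^N$ and $j\geq1$, define
\begin{align*}
G_j(c)&:=\beta^{-j}R(X_j(\eta,c)),\\
\Psi_j(c,u)&:=\beta^{-j}R(X_j(\eta,c)+C_0\sigma^ju)-G_j(c),
\end{align*}
and put $\Psi_0(c,u):=C_0\sum_{i\in I_o}c_iu_i$. For $j\ge1$, restrict $\Psi_j$ to the open set where $X_j(\eta,c)+C_0\sigma^ju\in\mathcal U$ and $G_j$ is $\mathcal{C}^1$ near $c$. By Lemma \ref{tame}(b), the last condition excludes only a null set of $c$.

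Each $\Psi_j$ with $j\geq1$ has the form $s[R(Pc+d+tu)-R(Pc+d)]$, with scalars $s,t$, a matrix $P$ and a vector $d$. Its domain is definable in terms of these parameters. Hence all the $\Psi_j$, together with $\Psi_0$, lie in one definable family, which does not depend on $\eta$ or $k$.

The points $X_j(\eta,c)$ and $X_j(\eta,c)+C_0\sigma^ju$ lie in a ball of radius $C\tau^j$ about $0$. By \eqref{rem}, $R$ is $C\sigma^j$-Lipschitz on this ball. Therefore
$$|\Psi_j|\le\epsilon_j,\qquad\|\nabla_u\Psi_j\|\le\epsilon_j,\qquad\text{with }\epsilon_j:=C(\sigma^2/\beta)^j,$$
and $\sum_j\epsilon_j<\infty$ by \eqref{order}.

The derivative of $X_j$ in $c_i$ is $a_i^j$ times the $i$th unit vector. So \eqref{boxes} and \eqref{v} show that, apart from the excluded $c$, each point $(\xi,\eta,c,v)$ of $T_kF^k(K)$ satisfies
$$v-\sum_{j=1}^k\nabla G_j(c)=\sum_{j=0}^k\nabla_c\Psi_j(c,u^j)$$
for some admissible $u^0,\dots,u^k$. Translating $v$ by a function of $c$ preserves measure. By Lemma \ref{key}, the set of possible $(c,v)$ has measure at most a constant independent of $\eta$ and $k$.

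\textbf{Part 4: conclusion.} The variable $\xi$ ranges over a set of measure at most $C\sigma^{2pk}$, and $\eta$ is bounded. Fubini's theorem and \eqref{exact} give
$$\mu(K)\le C(\sigma^2/\beta)^{pk}\longrightarrow0.$$
If all positive eigenvalues are underdamped, then $\rho=\sqrt\beta$, so \eqref{star} holds. In that case $I_o$ is empty and Part 3 is not needed.

\subsection{Proof of Corollary \ref{cor}}
The critical points are isolated and form a semi-algebraic set, so there are finitely many. By Lemma \ref{converge}, the iterates converge to one of them. Each is a local minimizer or an $(A,\alpha)$-saddle for some $A$ and $\alpha$. For $\beta\ge1/9$ we have $2(1-\beta)\le(1+\sqrt\beta)^2$, so all positive eigenvalues at the saddles are underdamped. Theorem \ref{main} applies.

\subsection{Proof of Lemma \ref{cusp}}
Let $\phi$ be the even $\mathcal{C}^2$ function with $\phi(0)=0$ and $\phi''(s)=\min\{1,\max\{0,2-|s|\}\}$. It equals $s^2/2$ for $|s|\le1$ and $\frac32|s|-\frac76$ for $|s|\ge2$. For $0<\varepsilon<1/2$, put
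$$h(x):=\frac{\varepsilon\|x\|^{1+\alpha}}{1+\|x\|^{1+\alpha}},\qquad\Phi(t,h):=h^2\phi(t/h),\qquad\Phi(0,0):=0,$$
and define
\begin{align*}
f_0(x)&:=\tfrac12x^\top A_\Lambda x-\sum_{i\in I_-}(\Lambda-\lambda_i)\phi(x_i),\\
f(x)&:=f_0(x)+\sum_{i\in I_-}(\Lambda-\lambda_i)\Phi(x_i,h(x)).
\end{align*}
The function $f$ is definable, and semi-algebraic for rational $\alpha$. It is coercive because $f(x)=\frac12x^\top A_\Lambda x+O(\|x\|)$. On the unit ball, $f_0(x)=\frac12x^\top Ax$.

With $s=t/h$, the derivatives of $\Phi$ are
\begin{gather*}
\Phi_t=h\phi'(s),\qquad\Phi_h=2h\phi(s)-t\phi'(s),\qquad\Phi_{tt}=\phi''(s),\\
\Phi_{th}=\phi'(s)-s\phi''(s),\qquad\Phi_{hh}=2\phi(s)-2s\phi'(s)+s^2\phi''(s).
\end{gather*}
Thus $|\Phi_t|\le Ch$ and $|\Phi_h|\le C|t|$, while $\Phi_{th}$ and $\Phi_{hh}$ are bounded. For $x\ne0$ we also have
$$\|x\|\,\|\nabla h\|+\|x\|^2\|\nabla^2h\|_2\le Ch,\qquad h\le\varepsilon\min\{1,\|x\|,\|x\|^{1+\alpha}\}.$$
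The chain rule now gives, with $C$ independent of $\varepsilon$,
\begin{equation}\label{close}
\|\nabla f(x)-\nabla f_0(x)\|\le Ch(x),\qquad\|\nabla^2f(x)-H(x)\|_2\le C\varepsilon.
\end{equation}
Here $H(x)$ is diagonal. Its entries are $\lambda_i$ for $i\notin I_-$, and
$$\Lambda-(\Lambda-\lambda_i)\big[\phi''(x_i)-\phi''(x_i/h(x))\big]\in[\lambda_i,\Lambda]\qquad\text{for }i\in I_-.$$
Since $|\Phi(t,h)|\le Ch|t|$, we have $\nabla f(0)=0$. By \eqref{close}, the origin is an $(A,\alpha)$-saddle and $\nabla^2f(0)=A$. Assumption \ref{ass} holds once $\varepsilon$ is small.

On $\mathcal V\setminus\{0\}$ we have $|x_i|\le h(x)\le1$ for $i\in I_-$. There $\Phi_t=x_i=\phi'(x_i)$ and $\Phi_h=0$, so $\nabla f(x)=A_\Lambda x$.

Finally, let $I_-=\{i\}$. The function $t\mapsto\Lambda t-(\Lambda-\lambda_i)\phi'(t)$ is convex on $[0,\infty)$, negative on $(0,1]$, and tends to $+\infty$. It has one positive zero $t_0>1$, at which its derivative is positive. So $f_0$ has two nonzero critical points, both with positive definite Hessian. Moreover $\|\nabla f_0(x)\|\to\infty$ as $\|x\|\to\infty$. By \eqref{close}, for small $\varepsilon$ every nonzero critical point of $f$ is close to one of these two points. There $H=\nabla^2f_0$, and hence $\nabla^2f$ is positive definite.

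\subsection{Proof of Theorem \ref{sharp}}
Since $\rho<1$ and $\rho^{1+\alpha}\ge\sqrt\beta$, we have $\rho>\sqrt\beta$. So we may assume $1\in I_o$ and $|a_1|=\rho$. Choose $\Lambda<L$ with $(1-\sqrt\beta)^2<\gamma\Lambda<(1+\sqrt\beta)^2$, and take $f$ from Lemma \ref{cusp}.

Run HBGD on the quadratic $\frac12x^\top A_\Lambda x$. The coordinates decouple and tend to $0$. For small initial data, the iterates stay in the unit ball. Write $x_1^k=ca_1^k+c'b_1^k$. For small $\delta>0$, the condition $|c|-|c'|>\delta$ holds on a nonempty open set of small data $w_1^0$, and it gives $\|x^k\|\ge\delta\rho^k$. For $i\in I_-$, the characteristic roots are distinct and have modulus $\sqrt\beta$. If these $w_i^0$ are small enough, then for all $k$,
$$|x_i^k|\le C\|w_i^0\|\beta^{k/2}\le\tfrac\varepsilon2(\delta\rho^k)^{1+\alpha}.$$
Thus an open set of trajectories stays in $\mathcal V$. These are also trajectories of HBGD on $f$, and they converge to $0$.

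\subsection{Proof of Theorem \ref{others}}
On the scalar quadratic $\lambda x^2/2$, each of GD and HBPPA is a linear recursion. Let $r(\lambda)$ be the largest modulus of its characteristic roots. For GD, $r(\lambda)=|1-\gamma\lambda|$. For HBPPA, the nonzero roots are the numbers $1/s$ with
\begin{equation}\label{proxroot}
(s-1)(1-\beta s)=\gamma\lambda.
\end{equation}
As $\lambda$ grows from $0$, the smallest solution increases from $1$ for as long as it is real. After that, $|s|^2=(1+\gamma\lambda)/\beta$. So for both algorithms, $r$ is strictly decreasing on $(0,1/\gamma)$, with values in $(0,1)$.

\textbf{A trapping criterion.} Take $f$ from Lemma \ref{cusp}, with $\lambda_1>0$ and $\gamma\|A_\Lambda\|_2<1$. For HBPPA assume also $\gamma L<1$. We claim that $0$ attracts a set of positive measure if
\begin{equation}\label{criterion}
r(\Lambda)<r(\lambda_1)^{1+\alpha}.
\end{equation}

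Run the algorithm on $\frac12x^\top A_\Lambda x$ from small initial data. Then $x_1^k=\ell_k(z)$, where $z$ is the initial data of the first coordinate and $\ell_k$ is a linear functional. The recursion has a complex geometric solution whose ratio has modulus $r(\lambda_1)$, so $\|\ell_k\|\ge r(\lambda_1)^k/C$. Within a fixed small ball, the set where $|\ell_k(z)|<\delta r(\lambda_1)^k/(k+1)^2$ therefore has measure at most $C\delta/(k+1)^2$. For small $\delta$, a set of $z$ of positive measure thus satisfies
$$|x_1^k|\ge\delta r(\lambda_1)^k/(k+1)^2\qquad\text{for all }k\geq0.$$
For $i\in I_-$, $|x_i^k|$ is at most $C(k+1)r(\Lambda)^k$ times the size of the initial data of that coordinate. If these data are small enough, \eqref{criterion} keeps the trajectory in $\mathcal V$. It is then a trajectory for $f$. For HBPPA this uses $\gamma L<1$: the proximal subproblem is strongly convex, so its optimality condition determines $x^{k+1}$. The claim follows.

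\textbf{Part 1.} Choose $\Lambda\in(\|A\|_2,L)$. Then $r(\Lambda)<r(\lambda_1)$, so \eqref{criterion} holds for both algorithms when $\alpha$ is a small positive rational number.

\textbf{Part 2.} Apply Lemma \ref{cusp} with $A=\mathrm{diag}(1,-14)$, $\Lambda=7$, $\alpha=1$ and $L=15$. For GD with $\gamma<2/15$, we have $0<1-7\gamma<(1-\gamma)^2$, which is \eqref{criterion}.

Consider HBPPA with $\gamma<1/15$ and $\beta\le1/2$. At $s=1+3\gamma$, the left side of \eqref{proxroot} exceeds $\gamma$. Hence $r(1)>1/(1+3\gamma)$. For $\lambda=7$, a real solution has $s>1$ and $0<1-\beta s\le1$, so $s\ge1+7\gamma$. A nonreal solution has $|s|^2\ge2(1+7\gamma)\ge(1+7\gamma)^2$. Since $9\gamma<1$,
$$r(7)\le\frac1{1+7\gamma}<\frac1{(1+3\gamma)^2}<r(1)^2.$$

For HBGD, the stated parameters satisfy \eqref{window}. The iterates converge to a critical point by Lemma \ref{converge}, and almost surely not to $0$ by Theorem \ref{main}. All other critical points are local minimizers by Lemma \ref{cusp}.

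\subsection{Proof of Theorem \ref{wild}}
\textbf{Part 1.} We use Parts 1 and 2 of Section \ref{proofmain} with $\mathcal U=\R^N$. Now $Z$ is empty, $F$ is a homeomorphism and $K$ is closed. By \eqref{cover}, it suffices to show that $K$ has empty interior.

Suppose that $K$ contains a closed ball $B$ of radius $r>0$. Fix $i\in I_-$ and $k\geq1$. By \eqref{boxes}, the compact set $F^k(B)$ lies in the open cylinder $\{y_i^2+z_i^2<2C_0^2\sigma^{2k}\}$. The same holds for $\tilde F^k(B)$, where $\tilde F$ is the mapping for a sufficiently fine mollification of $f$.

The Hessian of a smooth function is symmetric, so $\tilde F^*\omega=\beta\omega$. This is the known conformal symplectic property of the heavy-ball method \cite{franca}. Thus $\beta^{-k/2}\tilde F^k$ is a symplectic diffeomorphism, and Lemma \ref{gromov} gives $r^2\le2C_0^2(\sigma^2/\beta)^k$. This is false for large $k$.

\textbf{Part 2.} Katok observed that a set can be squeezed symplectically, up to small measure, by cutting it into pieces; see \cite{katok} and \cite[Theorem 1.2]{sackel}. We make HBGD do such cutting at each step. The pieces are joined by cutoff functions, as in \cite{alberti}.

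Take $\gamma=1$, $\beta=1/32$, $A=\mathrm{diag}(15/32,-1)$ and $\alpha=7/4$. Then $a_1=1/2$ and $b_1=1/16$. So $\rho^{1+\alpha}=2^{-11/4}<2^{-5/2}=\sqrt\beta$.

For $k\ge0$ and $0\le m<4^k$, let $B_{k,m}$ be the open axis-parallel square with side $8^{-k-1}$ and centre
$$z_{k,m}:=(2^{-k}+m8^{-k},\,0).$$
These squares are pairwise disjoint and accumulate only at $0$. Cut $B_{k,m}$ into four equal open squares $Q_{k,l}$, $4m\le l\le4m+3$, with centres $y_{k,l}$. For $k\ge1$ and $m=\lfloor l/4\rfloor$, let $R_{k,l}$ be the quadratic function that vanishes at $y_{k,l}$ and has gradient
$$\nabla R_{k,l}(x)=z_{k+1,l}+\beta y_{k-1,m}-(1+\beta)x+Ax.$$
For $x\in Q_{k,l}$, the points $z_{k+1,l}$, $y_{k-1,m}$ and $x$ are within $C8^{-k}$ of $\frac12z_{k,m}$, $2z_{k,m}$ and $z_{k,m}$, respectively. Since $\frac12+2\beta-(1+\beta)+\frac{15}{32}=0$, on $Q_{k,l}$ we get
$$\|\nabla R_{k,l}\|\le C8^{-k},\qquad|R_{k,l}|\le C64^{-k}.$$

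Choose a smooth $\chi_{k,l}$ with values in $[0,1]$ and compact support in $Q_{k,l}$. Let it equal $1$ on an open concentric square, the \emph{core}, of relative area $1-1/(4k^2)$. We can arrange $\|\nabla\chi_{k,l}\|\le Ck^28^k$. Define
$$f(x):=\tfrac12x^\top Ax-\sum_{k\ge1}\sum_l\chi_{k,l}(x)R_{k,l}(x).$$
On $Q_{k,l}$ we have $\|x\|\ge2^{-k-1}$, and therefore
$$\|\nabla f(x)-Ax\|\le Ck^28^{-k}\le C\|x\|^{11/4}.$$
So $f$ is $\mathcal{C}^1$, smooth away from $0$, and has an $(A,\alpha)$-saddle at $0$. When $x^k$ is in the core of $Q_{k,l}$, the HBGD step is
\begin{equation}\label{ideal}
x^{k+1}=z_{k+1,l}-\beta(x^{k-1}-y_{k-1,m}).
\end{equation}
As a function of $x^{k-1}$, this maps $Q_{k-1,m}$ affinely onto $B_{k+1,l}$, because $\beta\cdot8^{-k}/2=8^{-k-2}$.

Draw $(x^0,x^1)$ uniformly from $Q_{0,0}\times B_{1,0}$. Consider the process that applies \eqref{ideal} on all of $Q_{k,l}$, not just on the core. By induction, $x^k$ lies almost surely in some $B_{k,m}$, and given $m$, the pair $(x^{k-1},x^k)$ is uniform on $Q_{k-1,m}\times B_{k,m}$. Indeed, given further that $x^k\in Q_{k,l}$, formula \eqref{ideal} makes $(x^k,x^{k+1})$ uniform on $Q_{k,l}\times B_{k+1,l}$.

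Hence $x^k$ misses the cores with probability $1/(4k^2)$. These probabilities sum to less than $1/2$. With probability greater than $1/2$, the process therefore coincides with HBGD for all $k$ and converges to $0$.

\section{Conclusion}
Momentum can change which strict saddle points are escaped. On definable functions, HBGD escapes every $(A,\alpha)$-saddle exactly when $\rho^{1+\alpha}<\sqrt\beta$, including saddle points that trap GD and HBPPA. The cause is the constant Jacobian determinant of its mapping on $\R^{2N}$. Our results require an invertible Hessian at the saddle point and two random starting points, and they give no escape time. We leave open whether the threshold extends to manifolds of saddle points, and whether the second part of Theorem \ref{wild} can occur with a bounded Hessian.

\end{document}
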